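# An Oracle Inequality Against Retrained Models for Arbitrary Estimation Procedures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Validation compares models trained on part of the data, but the models of interest are trained on all of it. We show that in noisy regression one can compete with the best of $M$ full-sample fits, with no assumption on the procedures that produce them. Let $\ell\asymp\log(M\log n/\alpha)$ and $n\gtrsim \ell/a^2$. With probability $1-\alpha$, the error of our estimator is at most $1+a$ times the smallest $(1-\delta)$-quantile of their errors, plus $O(\sqrt{\ell/n})$. Both $1/\delta$ and the number of refits are polynomial in $M\log n/\alpha$, of degree $O(a^{-4})$.

The result holds for fixed design with Gaussian noise of known variance. It also holds for random design with a bounded regression function and a known non-degenerate sub-Gaussian noise family, given either the covariate distribution or an unlabeled sample of size proportional to $n$. In the Gaussian setting we show that $\delta$ must be polynomially small in $M$, whatever the method.

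## 1 Validation and Retraining

Consider $M$ estimation procedures indexed by $\lambda\in\Lambda$, such as a penalized regression at $M$ values of its tuning parameters. Procedure $\lambda$ maps a dataset $D$ of $n$ observations to a model $\hat g_\lambda(\cdot|D)$. We want to estimate the regression function $g^*$ as accurately as the best of these models.

The note [N] seeks such a guarantee for the model retrained after $K$-fold cross-validation, up to the errors of the fold fits and a near-parametric term. It uses a convex penalty, an added ridge penalty, and a chaining bound for classes that depend on the noise (its Lemma 10). That bound fails as stated. The class whose only member is the noise vector $\epsilon$ has entropy zero, yet $\langle\epsilon,\epsilon\rangle_D$ does not tend to zero.

We obtain a near-parametric oracle inequality by validating differently. The fold errors disappear from the bound, and the procedures need not be convex, continuous or stable. They are arbitrary measurable maps, and we only ever run them on datasets of size $n$.

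**Setting 1 (random design).** The pairs $(x_i,y_i)$ are i.i.d., with $x_i\sim\mu$ on a standard Borel space and $y_i|x_i\sim P_{g^*(x_i)}$. The class $\mathcal G\ni g^*$ consists of all measurable functions into a closed interval $\mathcal I$ of length at most one. Fitted models are clipped to $\mathcal I$, and $\|\cdot\|$ is the $L_2(\mu)$ norm. The family $(P_u)_{u\in\mathcal I}$ is known. Each $P_u$ has mean $u$ and is sub-Gaussian with variance proxy $\sigma^2$, and for some $\kappa\ge1$,

$$\chi^2(P_u\,\|\,P_{u'})\le\kappa(u-u')^2\qquad\text{for all }u,u'\in\mathcal I. \tag{1}$$

Examples are Gaussian noise, and binary responses with $\mathcal I=[b,1-b]$ for $b>0$. Except in Theorem 2, $\mu$ is known.

**Setting 2 (fixed design).** We identify a model with its values at the covariates. Thus $\mathcal G=\mathbb R^n$ and $\|g\|^2=\|g\|_D^2=\frac1n\sum_i g(x_i)^2$. We observe $y=g^*+\epsilon$ with $\epsilon\sim N(0,I_n)$, the known variance having been scaled to one. Here $g^*$ is unrestricted, and we put $\kappa=\sigma=1$.

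**Holding out and refilling.** For $1\le m\le n$ we write $D=T\oplus V$, where the training part $T$ and the validation part $V$ are independent. There are known laws $Q_g$, $g\in\mathcal G$, with $V\sim Q_{g^*}$.

- In Setting 1, $V$ is the last $m$ pairs and $\oplus$ is concatenation. $Q_g$ is the law of $m$ pairs with regression function $g$. The validation loss is $L_V(g)=\frac1m\sum_{(x,y)\in V}(y-g(x))^2$.
- In Setting 2, draw a fresh $W\sim N(0,I_n)$ and put $V=y+\sqrt{n/m-1}\,W$ and $T=y-\frac mnV$. These are jointly Gaussian and uncorrelated. We have $T\oplus v=T+\frac mn v$, $Q_g=N(g,\frac nmI_n)$ and $L_V(g)=\|V-g\|_D^2$. (This is the sample cloning of Nemirovski, 2000.)

To *refill from* $g$ is to replace $V$ by a fresh draw from $Q_g$. If a procedure is randomized, its seed counts as part of $V$.

**The estimator.** Fix $a\in(0,1]$, $\alpha\in(0,1)$ and $n\ge3$. Define

$$\nu=3(1+\sigma),\qquad \ell=\log\frac{10M^2\log n}{\alpha},\qquad m_k=4^k\left\lceil\frac{\nu^2\ell}{a^2}\right\rceil,\qquad r_k=\frac{2^{6-k}}{a}.$$

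The number $\omega=\kappa m_kr_k^2$ does not depend on $k$. Let $N=\lceil e^{37\omega}\rceil$. A *round* takes a pilot model $h$, a fold size $m$ and a radius $r$, and proceeds as follows.

1. Split $D=T\oplus V$ with fold size $m$.
2. Independently for each $\lambda$, start from $h_0=h$ and repeat, for $t=1,\dots,N$,
$$V_t\sim Q_{h_{t-1}},\qquad h_t=\hat g_\lambda(\cdot|T\oplus V_t).$$
Keep $\lambda$ if $\|h_t-h\|\le2r$ for every $t$.
3. Among the kept $\lambda$, return the final model $h_N$ with the smallest loss $L_V$. Return $h$ if none is kept.

Let $f_{-1}$ be a constant in $\mathcal I$ in Setting 1, and let $f_{-1}=y$ in Setting 2. Let $\bar k$ be the largest $k$ with $m_k\le n$. For $k=0,\dots,\bar k$, let $f_k$ be the output of the round with inputs $(f_{k-1},m_k,r_k)$, and put $d_k=\|f_k-f_{k-1}\|$. We *stop* at the first $k$ with $d_k>8\cdot2^{-k}$ and output $\tilde g=f_{k-1}$. If there is no such $k$, we output $\tilde g=f_{\bar k}$.

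**Results.** We measure each retrained model by its exact high-probability error at the true $g^*$,

$$\rho_\delta(\lambda)=\min\left\{r\ge0:\ \Pr\left(\|\hat g_\lambda(\cdot|D)-g^*\|>r\right)\le\delta\right\}.$$

In Theorems 1–3, $\delta=\exp(-C\ell/a^4)$, where $C$ depends only on $\kappa$ and $\sigma$.

**Theorem 1.** *In Setting 1 with known $\mu$, or in Setting 2, suppose $n\ge\nu^2\ell/a^2$. For any $M$ procedures and any $g^*\in\mathcal G$, with probability at least $1-\alpha$,*

$$\|\tilde g-g^*\|\le(1+a)\min_{\lambda\in\Lambda}\rho_\delta(\lambda)+2\nu\sqrt{\frac{\ell}{n}}. \tag{2}$$

*Computing $\tilde g$ takes at most $1/\delta$ calls to the procedures.*

For example, suppose that one procedure has error at most $R+b\sqrt{z/n}$ with probability $1-e^{-z}$, for every $z>0$. Then the error of $\tilde g$ is at most $(1+a)R+O\big((1+b/a^2)\sqrt{\ell/n}\big)$, however the other procedures behave.

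To report an actual retrained model, let $\hat\lambda$ minimize $\|\hat g_\lambda(\cdot|D)-\tilde g\|$. (Chaudhuri and Chatterjee, 2023, use this last step.) The triangle inequality gives

$$\|\hat g_{\hat\lambda}(\cdot|D)-g^*\|\le\min_\lambda\|\hat g_\lambda(\cdot|D)-g^*\|+2\|\tilde g-g^*\|.$$

Unlabeled data can replace knowledge of the covariate distribution.

**Theorem 2.** *In Setting 1, let $\mu$ be unknown, and suppose we have $n'$ further independent draws from $\mu$. Suppose $\bar n=\min(n,\lfloor n'/4\rfloor)$ is at least $\nu^2\ell/a^2$. Then there is an estimator, making at most $1/\delta$ calls, that satisfies (2) with $\bar n$ in place of $n$, with probability at least $1-\alpha$ for every $\mu$ and $g^*$.*

The oracle can also be allowed to choose $\lambda$ after seeing the data. Let $\bar\rho_\delta$ be the $(1-\delta)$-quantile of $\inf_\lambda\|\hat g_\lambda(\cdot|D)-g^*\|$, so that $\bar\rho_\delta\le\min_\lambda\rho_\delta(\lambda)$.

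**Theorem 3.** *Under the assumptions of Theorem 1, there is an estimator that satisfies (2) with $\bar\rho_\delta$ in place of $\min_\lambda\rho_\delta(\lambda)$, with probability at least $1-\alpha$ for every $g^*$.*

We give no bound on the computation in Theorem 3, but the theorem extends to infinite $\Lambda$. Suppose that for every $D$ the class $\{\hat g_\lambda(\cdot|D):\lambda\in\Lambda\}$ has a measurably chosen $n^{-1/2}$-net of size $M=n^{O(J)}$. Applying the theorem to the net gives

$$\|\tilde g-g^*\|\le(1+a)\bar\rho_\delta+O\left(\sqrt{\frac{J\log n+\log(1/\alpha)}{n}}\right).$$

So an entropy bound on a noise-dependent class, as assumed in [N], does suffice for an oracle inequality, even though it does not control the empirical process.

The last theorem shows that an extreme quantile is needed.

**Theorem 4.** *There are absolute constants $c,C'>0$ with the following property. In Setting 2, let $0<\delta\le1/4$ and $C'\log(1/\delta)\le\min(n,\log M)$. Then there are $M$ procedures and a finite set $\mathcal G_1\subset\mathcal G$ such that $\min_\lambda\rho_\delta(\lambda)=0$ for every $g^*\in\mathcal G_1$, while every estimator $\tilde g$ satisfies*

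$$\max_{g^*\in\mathcal G_1}\Pr\left(\|\tilde g-g^*\|\ge c\min\left\{1,\frac{\log M}{\sqrt{n\log(1/\delta)}}\right\}\right)\ge\frac12 .$$

Take $\alpha=1/4$ and $\log\log n\le\log M=o(n)$. If $\log(1/\delta)=o(\log M)$, this lower bound is of larger order than $\sqrt{\ell/n}$. Then (2) fails for every estimator and every leading constant. Hence $\log(1/\delta)\asymp\log M$ is the correct order for fixed $a$. The remainder $\sqrt{\log M/n}$ is needed even for fixed candidates (Tsybakov, 2003).

**Remarks.**

1. In Setting 1 with Gaussian noise, Theorems 1 and 2 need only known bounds $0<\sigma_-\le\sigma\le\sigma_+$. One takes $\kappa=e^{1/\sigma_-^2}$ and $\nu=3(1+\sigma_+)$, and multiplies $M$ by at most $1+2\sqrt n\log(\sigma_+/\sigma_-)$. This is proved in Step 5.

2. Condition (1) cannot be dropped. Let $q\ge n^2/\delta$ be prime, let $x$ be uniform on $\mathbb F_q=\{0,\dots,q-1\}$, and let $y=\pi(x)/q$ without noise. The polynomial $\pi$ either has degree less than $n$ or is monic of degree $n$. Interpolating within each of the two families gives $M=2$ and $\min_\lambda\rho_\delta(\lambda)=0$. Under a uniform prior and with distinct $x_i$, the posterior is uniform on two polynomials that differ by $\prod_i(x-x_i)$. This product is nearly uniform on $\mathbb F_q$, so the Bayes squared error is at least $1/48-o(1)$ as $q\to\infty$.

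3. The constant $C$ is very large. The theorems show what is possible and do not give a practical method. They make no claim about ordinary $K$-fold cross-validation.

**Earlier work.** General oracle inequalities for validation compare with models trained on fewer observations (Györfi et al., 2002; Lecué and Mitchell, 2012; Feng and Simon, 2020). Lecué and Mitchell reach the retrained model under a stability assumption, and Feng and Simon average the fold fits instead. Chetverikov, Liao and Chernozhukov (2021) treat the retrained Lasso.

Without splitting, leading constant one and a parametric remainder are known for projection and affine estimators (Leung and Barron, 2006; Dalalyan and Salmon, 2012; Bellec, 2018; see also Peng, 2026). Within those classes the bounds are sharper than ours. Bellec and Zhang (2021) treat Lipschitz estimators, with a remainder that can be of order $n^{-1/4}$.

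The closest work is Baraud, Giraud and Huet (2014), who select among arbitrary estimators in the Gaussian setting, with unknown variance. Their bound adds the distance from each fit to one of a preassigned family of linear spaces, together with a penalty of at least the order of that space's dimension. No such term appears in (2). To our knowledge, (2) is the first oracle inequality with a near-parametric remainder for arbitrary full-sample estimators.

Luo and Barber (2024) show that distribution-free black-box tests have little power to compare algorithms at the full sample size. There is no conflict, since we assume a noise model and do not test the risk of any procedure.

**Notation.** For a set $U$ of covariates, $\|\cdot\|_U$ is the empirical norm on $U$. We write TV for total variation distance and $|\cdot|$ for the Euclidean norm.

## 2 Proof

Two facts drive the argument. Both concern a fold of size $m$ and models within distance $O(r)$ of $g^*$, where $mr^2$ is of order $\ell/a^4$.

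First, refilling from such a model is a change of measure of polynomial size. A procedure that is accurate with high confidence therefore stays accurate through polynomially many refills.

Second, any two of these refill laws have polynomial overlap. Repeated refilling and retraining therefore forgets the pilot, and the final model is almost independent of $V$. This holds even though the pilot was computed from $V$.

We have $100\ell\le\omega\le2^{13}\kappa\nu^2\ell/a^4$ and $\ell\ge2$. Since $\rho_\delta$ grows as $\delta$ decreases, it suffices to prove Theorem 1 with

$$\delta=e^{-160\omega}.$$

Let $\tilde\lambda$ minimize $\rho_\delta(\lambda)$ and put $\rho=\rho_\delta(\tilde\lambda)$. Steps 1–3 study one round with $(m,r)=(m_k,r_k)$ and $r\ge\rho$. The pilot $h$ may depend on $(T,V)$ in any way.

**Step 1: The oracle's chain stays accurate.**

Define the set of bad refills

$$E_T=\left\{v:\ \|\hat g_{\tilde\lambda}(\cdot|T\oplus v)-g^*\|>\rho\right\}.$$

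Since $D=T\oplus V$ and $V\sim Q_{g^*}$ is independent of $T$, we have $\mathbb E\,Q_{g^*}(E_T)\le\delta$. By Lemma 1, every $g$ with $\|g-g^*\|\le r$ satisfies

$$Q_g(E_T)\le e^{\omega/2}\,Q_{g^*}(E_T)^{1/2}.$$

Consider the chain for $\tilde\lambda$. Given $T$, $V$, $h$ and the earlier refills, $V_t$ has law $Q_{h_{t-1}}$. By Jensen's inequality,

$$\Pr\left(\|h_{t-1}-g^*\|\le r,\ \|h_t-g^*\|>\rho\right)\le e^{\omega/2}\sqrt\delta .$$

Now sum over the first time at which the error exceeds $\rho$. Since $\rho\le r$,

$$\Pr\left(\|h-g^*\|\le r,\ \max_{1\le t\le N}\|h_t-g^*\|>\rho\right)\le Ne^{\omega/2}\sqrt\delta\le e^{-40\omega}. \tag{3}$$

Suppose $\|h-g^*\|\le r$ and the event in (3) does not occur. Then $\|h_t-h\|\le\rho+r\le2r$ for all $t$. So $\tilde\lambda$ is kept, and its final model has error at most $\rho$.

**Step 2: Every kept chain forgets the validation data.**

For the analysis only, define the reset map

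$$\Pi g=\begin{cases}g&\text{if }\|g-g^*\|\le3r,\\ g^*&\text{otherwise.}\end{cases}$$

For each $\lambda$, define a modified chain by

$$\bar h_0=\Pi h,\qquad \bar V_t\sim Q_{\bar h_{t-1}},\qquad \bar h_t=\Pi\,\hat g_\lambda(\cdot|T\oplus\bar V_t).$$

It uses the same refills as the actual chain until the first reset, and fresh draws afterwards. Write $z_\lambda=\bar h_N$. If $\|h-g^*\|\le r$ and $\lambda$ is kept, then no reset occurs, and $z_\lambda$ is the actual final model.

Condition on $(T,V,h)$. The refills $\bar V_1,\dots,\bar V_N$ form a Markov chain whose kernel is determined by $T$, $\lambda$ and $g^*$. Its initial law and all its transition laws have the form $Q_g$ with $\|g-g^*\|\le3r$. By Lemma 1, any two such laws are within TV distance $1-p$, where

$$p=\tfrac14e^{-36\omega}.$$

A kernel whose transition laws are pairwise within $1-p$ contracts TV distance by the factor $1-p$ (Dobrushin, 1956). So the law of $\bar V_N$ is within

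$$(1-p)^N\le\exp(-e^{\omega}/4)\le e^{-\ell}$$

of the law it would have if $\bar h_0=g^*$. The latter law does not depend on $V$ or $h$.

The $M$ chains are conditionally independent, and $z_\lambda$ is a function of $T$ and the last refill. Hence the joint law of $(V,(z_\lambda)_{\lambda\in\Lambda})$ is within TV distance $Me^{-\ell}$ of a law under which $V\sim Q_{g^*}$ is independent of $(z_\lambda)_{\lambda\in\Lambda}$.

**Step 3: Validation.**

Under that independent law, apply Lemma 2 to each pair $(z_\lambda,z_{\tilde\lambda})$. Then return to the actual law. With probability at least $1-4Me^{-\ell}$, every $\lambda$ satisfies

$$L_V(z_\lambda)\le L_V(z_{\tilde\lambda})\quad\Longrightarrow\quad\|z_\lambda-g^*\|\le\|z_{\tilde\lambda}-g^*\|+\nu\sqrt{\ell/m}.$$

We combine this with Step 1. For every $k$ with $r_k\ge\rho$, the event

$$B_k=\left\{\|f_{k-1}-g^*\|\le r_k,\quad \|f_k-g^*\|>\rho+\nu\sqrt{\ell/m_k}\right\} \tag{4}$$

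has probability at most $5Me^{-\ell}$.

**Step 4: Combining the rounds.**

Regard all rounds as run, so that the stopping rule only chooses the output. Consider the event on which:

- $\|f_{-1}-g^*\|\le2$;
- no $B_k$ with $r_k\ge\rho$ occurs;
- $\big|d_k-\|f_k-f_{k-1}\|\big|\le a2^{-k}$ for every $k$.

The first condition always holds in Setting 1. In Setting 2 it fails with probability at most $e^{-n/2}\le e^{-\ell}$, by Gaussian concentration. The third is trivial here and is included for Theorem 2. There are at most $\log n$ rounds, and each contributes a failure probability of at most $9M^2e^{-\ell}$. So the event has probability at least $1-\alpha$. The rest of this step is deterministic.

A round that does not trigger the stopping rule moves the estimate by at most $9\cdot2^{-k}$. Hence $\|\tilde g-g^*\|\le2+18=20$. Since $r_0/2\ge32$, this proves (2) when $\rho>r_0/2$.

Otherwise, let $k^*$ be the largest $k\le\bar k$ with $r_k\ge2\rho$. We claim that

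$$\|f_k-g^*\|\le\rho+\nu\sqrt{\ell/m_k}\le\rho+a2^{-k}\qquad\text{for }0\le k\le k^*. \tag{5}$$

For $k=0$ the pilot has error at most $2\le r_0$. For $1\le k\le k^*$ its error is, by induction, at most $\rho+2a2^{-k}\le r_k$. Since $B_k$ does not occur, (5) follows.

Four cases remain.

- *We stop at $k=0$.* Then $8<d_0\le2+\rho+2a$, so $\rho>4$. The output $f_{-1}$ has error at most $2<\rho$.
- *We stop at some $1\le k\le k^*$.* By (5), $8\cdot2^{-k}<d_k\le2\rho+4a2^{-k}$, so $2^{-k}<\rho/2$. The output $f_{k-1}$ has error at most $\rho+2a2^{-k}\le(1+a)\rho$.
- *We have not stopped by $k^*$, and $k^*<\bar k$.* Then $r_{k^*}<4\rho$, so $2^{-k^*}<a\rho/16$. Later rounds move the output by at most $9\cdot2^{-k^*}$ in total. Its error is at most $\rho+10\cdot2^{-k^*}\le(1+a)\rho$.
- *We have not stopped by $k^*$, and $k^*=\bar k$.* The output is $f_{\bar k}$, and $m_{\bar k}>n/4$. By (5) its error is at most $\rho+2\nu\sqrt{\ell/n}$.

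The number of calls is at most $MN\log n\le1/\delta$. This proves Theorem 1.

**Step 5: The remaining claims.**

Step 4 uses only the probabilities of the events (4) and the accuracy of $d_k$. We may therefore change the round.

For Theorem 2, run the rounds with $m_k\le\bar n$. Give round $k$ three fresh blocks $U,U',U''$ of $m_k$ unlabeled points each. This uses at most $3\sum_k m_k\le4\bar n\le n'$ points. Use the round of Lemma 3 on $U$ and $U'$, with the larger $\omega$ defined there, and put $d_k=\|f_k-f_{k-1}\|_{U''}$. By Lemma 0, $d_k$ is accurate to within $\sqrt{2\ell/m_k}\le a2^{-k}$, except with probability $2e^{-\ell}$. Each round thus contributes at most $(5M+2)e^{-\ell}\le9M^2e^{-\ell}$, and Step 4 applies.

For Theorem 3, use the round of Lemma 4 with $\rho=\bar\rho_\delta$. Theorem 4 follows from Lemma 5.

For Remark 1, replace $\lambda$ by a pair $(\lambda,s)$, where $s^2$ ranges over the values $\sigma_-^2e^{j/\sqrt n}\le\sigma_+^2$, $j=0,1,\dots$. The chain for $(\lambda,s)$ refills with noise variance $s^2$. Step 2 only compares refill laws with the same $s$, so Steps 2 and 3 are unchanged.

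In Step 1, choose the grid value $s^2=(1-\eta)\sigma^2$ with $0\le\eta\le n^{-1/2}$. Writing $\varphi_{u,s}$ for the $N(u,s^2)$ density, we have

$$\int\frac{\varphi_{u,s}^2}{\varphi_{u',\sigma}}=\frac{1}{\sqrt{1-\eta^2}}\exp\left(\frac{(u-u')^2}{(1+\eta)\sigma^2}\right)\le\frac{1+\kappa(u-u')^2}{\sqrt{1-1/n}} .$$

Since $(1-1/n)^{-m/2}\le2$, the bound in Step 1 grows by a factor of at most $\sqrt2$. The same holds in Lemma 3. In both cases the bound stays below $e^{-\ell}$. ∎

### 2.1 Lemmas

#### 2.1.1 Lemma 0

Let $F$ be a fixed function with $|F|\le1$, and let $U$ consist of $m$ independent draws from $\mu$.

(a) Each of the two inequalities $\pm(\|F\|_U-\|F\|)\le\sqrt{2\ell/m}$ holds with probability at least $1-e^{-\ell}$.

(b) If $\|F\|\le r$ and $R\ge1$, then $\Pr(\|F\|_U>Rr)\le(e/R^2)^{mR^2r^2}$.

**Proof**

The variables $F(x)^2$ lie in $[0,1]$. They have mean $\|F\|^2$ and second moment at most $\|F\|^2$. Put $\beta=\sqrt{2\ell/m}$.

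By Bernstein's inequality, with probability at least $1-e^{-\ell}$,

$$\|F\|_U^2\le\|F\|^2+\beta\|F\|+\ell/m\le(\|F\|+\beta)^2 .$$

For the lower tail, use Chernoff's method with $e^{-u}\le1-u+u^2/2$ for $u\ge0$. It gives $\|F\|_U^2\ge\|F\|^2-\beta\|F\|$ with the same probability. When $\|F\|\ge\beta$ the right side is at least $(\|F\|-\beta)^2$, and otherwise the claim is trivial.

For (b), we have $\mathbb E\,e^{\theta F^2}\le\exp(r^2(e^\theta-1))$ for $\theta\ge0$. Apply Markov's inequality with $e^\theta=R^2$. ∎

#### 2.1.2 Lemma 1

Let $g,g'\in\mathcal G$ and $\Delta=\kappa m\|g-g'\|^2$. For every event $E$,

$$Q_g(E)\le e^{\Delta/2}Q_{g'}(E)^{1/2}.$$

Moreover, $\mathrm{TV}(Q_g,Q_{g'})\le1-\frac14e^{-\Delta}$.

**Proof**

In Setting 1, condition (1) gives

$$\int\left(\frac{dQ_g}{dQ_{g'}}\right)^2dQ_{g'}\le\left(1+\kappa\|g-g'\|^2\right)^m\le e^\Delta .$$

In Setting 2 this integral equals $e^\Delta$. The first claim follows by Cauchy–Schwarz.

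Next, $1-\mathrm{TV}(Q_g,Q_{g'})$ is the infimum over $E$ of $Q_g(E^c)+Q_{g'}(E)$. If $Q_g(E)\le1/2$, the first term is at least $1/2$. Otherwise the first claim gives $Q_{g'}(E)\ge e^{-\Delta}/4$. ∎

#### 2.1.3 Lemma 2

Let $f,g\in\mathcal G$ be fixed and let $V\sim Q_{g^*}$. With probability at least $1-3e^{-\ell}$,

$$L_V(f)\le L_V(g)\quad\Longrightarrow\quad\|f-g^*\|\le\|g-g^*\|+\nu\sqrt{\ell/m}.$$

(This is the usual hold-out bound.)

**Proof**

Put $F=f-g^*$ and $G=g-g^*$. In Setting 1, let $\epsilon_i=y_i-g^*(x_i)$. If $L_V(f)\le L_V(g)$, then

$$\|F\|_V^2-\|G\|_V^2\le2\langle\epsilon,F-G\rangle_V .$$

Given the covariates, the right side is sub-Gaussian with variance proxy $4\sigma^2\|F-G\|_V^2/m$. So with probability at least $1-e^{-\ell}$ it is at most $\sigma\sqrt{8\ell/m}\,(\|F\|_V+\|G\|_V)$. Then

$$\|F\|_V\le\|G\|_V+\sigma\sqrt{8\ell/m}.$$

Apply Lemma 0(a) to $F$ and to $G$, and use $\sqrt8(1+\sigma)\le\nu$.

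In Setting 2, the premise gives $\|F\|^2-\|G\|^2\le2\langle V-g^*,F-G\rangle_D$. The right side is centered normal with variance $4\|F-G\|^2/m$. The same argument applies, without Lemma 0. ∎

#### 2.1.4 Lemma 3

In Setting 1, let $(m,r)=(m_k,r_k)$. Let $U$ and $U'$ be independent blocks of $m$ draws from $\mu$, independent of $D$ and of the pilot $h$. Put

$$R^2=e^{1+160\kappa},\qquad \omega=\kappa mR^2r^2,\qquad N=\lceil e^{37\omega}\rceil,\qquad\delta=e^{-160\omega}.$$

Let $U_t=U$ for odd $t$ and $U_t=U'$ for even $t$. Change the round in two ways:

- The refill $V_t$ has covariates $U_t$ and independent responses drawn from $P_{h_{t-1}(x)}$, $x\in U_t$.
- We keep $\lambda$ if $\|h_t-h\|_{U_{t+1}}\le2Rr$ for every $t$.

This round does not use $\mu$. If $\rho=\min_\lambda\rho_\delta(\lambda)\le r$, then $\Pr(B_k)\le5Me^{-\ell}$.

**Proof**

By Lemma 0(b), a fixed function within $r$ of $g^*$ is within $Rr$ of $g^*$ on a block, except with probability $\delta$. Hence, outside an event of probability $2\delta$, the bound $\|h-g^*\|\le r$ implies

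$$\|h-g^*\|_U\le Rr\quad\text{and}\quad\|h-g^*\|_{U'}\le Rr. \tag{6}$$

We repeat Steps 1–3 with $(T,U,U')$ in place of $T$. This triple is independent of $V$. Given the blocks, Lemma 1 holds for the refill laws at time $t$, with the norm $\|\cdot\|_{U_t}$ and the same proof.

In Step 1, call a refill at time $t$ bad if the resulting fit $f$ of $\tilde\lambda$ has

$$\|f-g^*\|>\rho\quad\text{or}\quad\|f-g^*\|_{U_{t+1}}>Rr.$$

Suppose the responses on $U_t$ are drawn from $g^*$. Then $f$ is distributed as $\hat g_{\tilde\lambda}(\cdot|D)$ and is independent of $U_{t+1}$. So the refill is bad with probability at most $2\delta$. By Lemma 1 and Jensen's inequality, in the actual chain

$$\Pr\left(\|h_{t-1}-g^*\|_{U_t}\le Rr,\ V_t\text{ is bad}\right)\le e^{\omega/2}\sqrt{2\delta}.$$

If (6) holds and no refill is bad, then $\tilde\lambda$ is kept and its final error is at most $\rho$. Summing over the first bad time, the failure probability so far is at most $2\delta+Ne^{\omega/2}\sqrt{2\delta}\le e^{-40\omega}$.

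In Step 2, reset the model at time $t$ to $g^*$ when its $\|\cdot\|_{U_{t+1}}$ distance from $g^*$ exceeds $3Rr$. Under (6), a kept chain is never reset. The kernel now alternates with the parity of $t$, and each of the two kernels contracts TV distance by the factor $1-\frac14e^{-36\omega}$.

Step 3 is unchanged. Together, Steps 2 and 3 add $4Me^{-\ell}$ to the failure probability. ∎

#### 2.1.5 Lemma 4

Under the assumptions of Theorem 1, let $(m,r)=(m_k,r_k)$, $\omega=\kappa mr^2$ and $\delta=e^{-160\omega}$. There is a round such that $\Pr(B_k)\le9M^2e^{-\ell}$ whenever $\rho=\bar\rho_\delta\le r$.

**Proof**

Given $T$, write $\mathcal F(v)=\{\hat g_\lambda(\cdot|T\oplus v):\lambda\in\Lambda\}$. Fix a dense sequence in $\mathcal G$. Call a member $g$ of this sequence *reproducible* if

$$Q_g\{v:\ \mathrm{dist}(g,\mathcal F(v))>2r\}\le e^{-50\omega}.$$

Go through the reproducible members in order, and retain each one that is more than $4r$ from all those already retained. The resulting set $\mathcal N$ depends only on $T$. Draw independent refills $V_g\sim Q_g$ for $g\in\mathcal N$.

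The round takes the first $g\in\mathcal N$ with $\|g-h\|\le6r$ and returns the minimizer of $L_V$ over $\mathcal F(V_g)$. If there is no such $g$, it returns $h$.

*The set $\mathcal N$ is locally small.* Let $\mathcal N^*=\{g\in\mathcal N:\|g-g^*\|\le7r\}$. By Lemma 1, each $g\in\mathcal N^*$ satisfies

$$Q_{g^*}\{v:\ \mathrm{dist}(g,\mathcal F(v))>2r\}\le e^{49\omega/2}e^{-25\omega}\le\tfrac12 .$$

Each of the at most $M$ members of $\mathcal F(v)$ is within $2r$ of at most one point of $\mathcal N$. Taking the expectation over $v\sim Q_{g^*}$ gives $|\mathcal N^*|\le2M$.

*The set $\mathcal N$ contains a point near $g^*$.* Let $E_T=\{v:\mathrm{dist}(g^*,\mathcal F(v))>\rho\}$, so that $\mathbb E\,Q_{g^*}(E_T)\le\delta$. By Markov's inequality, $Q_{g^*}(E_T)\le e^{-150\omega}$ except with probability $e^{-10\omega}\le e^{-\ell}$. Assume this bound. Lemma 1 then gives

$$Q_g(E_T)\le e^{-50\omega}\qquad\text{whenever }\|g-g^*\|\le7r. \tag{7}$$

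Since $\rho\le r$, any member of the dense sequence within $r$ of $g^*$ is reproducible. So $\mathcal N$ has a point within $5r$ of $g^*$. If $\|h-g^*\|\le r$, the round therefore finds some $g$, and this $g$ lies in $\mathcal N^*$.

*Validation.* By (7), every list $\mathcal F(V_g)$ with $g\in\mathcal N^*$ has a member within $\rho$ of $g^*$, except with probability $2Me^{-50\omega}$. These lists are independent of $V$. Within each list, use Lemma 2 to compare every member with the one closest to $g^*$. There are at most $2M^2$ comparisons. Hence

$$\Pr(B_k)\le(1+2M+6M^2)e^{-\ell}\le9M^2e^{-\ell}.\qquad∎$$

#### 2.1.6 Lemma 5

There are absolute constants $C_0\ge1$ and $c_1>0$ with the following property. In Setting 2, let $0<\delta\le1/4$ and $z=\log(40/\delta)$. Let $d$ be an integer with

$$z\le d\le\min\left\{n,\frac{\log^2M}{16C_0^2z}\right\}.$$

Then the conclusion of Theorem 4 holds with error threshold $c_1\sqrt{d/n}$.

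Theorem 4 follows by taking the largest such $d$. It exists when $C'$ is large, because $z\le4\log(1/\delta)$.

(The proof combines threshold decoding, from Shannon, 1957, with the converse bound of Verdú and Han, 1994.)

**Proof**

We use vectors supported on the first $d$ coordinates. The other coordinates of $y$ are then pure noise, and we treat them as external randomization.

Put $H=\frac d2\log2$, $\tau=C_0\sqrt{dz}$ and $S=\lceil e^{H+2\tau}\rceil$. Then $z\le\tau\le C_0d$ and $4\tau\le\log M$. Draw $\theta_1,\dots,\theta_S$ independently from $N(0,I_d)$. Draw a uniform index $j^*$ and let $y=\theta_{j^*}+\epsilon$.

The log density ratio of $N(\theta,I_d)$ to $N(0,2I_d)$ at $y$ is

$$\iota(\theta,y)=H+\tfrac14|y|^2-\tfrac12|y-\theta|^2 .$$

The variable $\iota(\theta_{j^*},y)-H$ is a sum of $d$ i.i.d. centered sub-exponential terms. Since $z\le d$, Bernstein's inequality gives, for a suitable $C_0$,

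$$\Pr\left(|\iota(\theta_{j^*},y)-H|>\tau\right)\le2e^{-z}=\delta/20 .$$

*One procedure is exact.* Procedure $\lambda\in\{1,\dots,M\}$ returns the first $\theta_j$ with $j\equiv\lambda\pmod M$ and $\iota(\theta_j,y)\ge H-\tau$. It returns $0$ if there is none. For $j\ne j^*$ we have $\mathbb E\,e^{\iota(\theta_j,y)}=1$, so $\theta_j$ passes the threshold with probability at most $e^{\tau-H}$. The procedure with $\lambda\equiv j^*$ therefore fails with probability at most

$$\frac{\delta}{20}+\frac SMe^{\tau-H}\le\frac\delta{20}+2e^{-\tau}\le\frac{\delta}{10}.$$

Given the vectors, call $j$ *unreliable* if this procedure fails with probability more than $\delta$ when $j^*=j$. By Markov's inequality, the expected fraction of unreliable indices is at most $1/10$.

*No rule identifies $j^*$.* For any possibly randomized rule $\hat j$, changing measure to $N(0,2I_d)$ gives

$$\Pr\left(\hat j=j^*,\ \iota(\theta_{j^*},y)\le H+\tau\right)\le e^{H+\tau}/S\le e^{-\tau}.$$

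Averaged over the vectors, the best rule therefore succeeds with probability at most $\delta/20+e^{-\tau}\le1/40$.

*Most vectors are isolated.* Call $j$ *crowded* if another vector lies within Euclidean distance $2c_1\sqrt d$ of $\theta_j$. Bounding the Gaussian density by its maximum shows that this has probability at most $S(4ec_1^2)^{d/2}$. Since $\log S=O(d)$, this is at most $1/40$ for a small absolute $c_1$.

We can now fix vectors for which the unreliable fraction, the crowded fraction and the best success probability sum to at most $3/20$. Let $\mathcal G_1$ consist of the $\theta_j$ with reliable $j$. Then $\min_\lambda\rho_\delta(\lambda)=0$ on $\mathcal G_1$.

If $j^*$ is not crowded and $|\tilde g-\theta_{j^*}|<c_1\sqrt d$, then the vector nearest to $\tilde g$ identifies $j^*$. Hence

$$\Pr\left(j^*\text{ is reliable and }\|\tilde g-\theta_{j^*}\|_D\ge c_1\sqrt{d/n}\right)\ge17/20 .$$

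So at some member of $\mathcal G_1$ this error has probability at least $17/20$. ∎

## References

The refill-and-retrain iteration has the form of stochastic EM (Celeux and Diebolt, 1985). The stopping rule follows Lepski (1990). Successive localization with local nets appears in Neykov (2023).

- [N] *K-Fold Cross-Validation.* Unpublished note.
- Baraud, Y., Giraud, C. and Huet, S. (2014). Estimator selection in the Gaussian setting. *Ann. Inst. H. Poincaré Probab. Statist.* 50.
- Bellec, P. C. (2018). Optimal bounds for aggregation of affine estimators. *Ann. Statist.* 46.
- Bellec, P. C. and Zhang, C.-H. (2021). Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Ann. Statist.* 49.
- Celeux, G. and Diebolt, J. (1985). The SEM algorithm: a probabilistic teacher algorithm derived from the EM algorithm for the mixture problem. *Comput. Statist. Quarterly* 2.
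- Chaudhuri, A. and Chatterjee, S. (2023). A cross-validation framework for signal denoising with applications to trend filtering, dyadic CART and beyond. *Ann. Statist.* 51.
- Chetverikov, D., Liao, Z. and Chernozhukov, V. (2021). On cross-validated Lasso in high dimensions. *Ann. Statist.* 49.
- Dalalyan, A. and Salmon, J. (2012). Sharp oracle inequalities for aggregation of affine estimators. *Ann. Statist.* 40.
- Dobrushin, R. L. (1956). Central limit theorem for nonstationary Markov chains, I. *Theory Probab. Appl.* 1.
- Feng, J. and Simon, N. (2020). An analysis of the cost of hyper-parameter selection via split-sample validation, with applications to penalized regression. *Statist. Sinica* 30.
- Györfi, L., Kohler, M., Krzyżak, A. and Walk, H. (2002). *A Distribution-Free Theory of Nonparametric Regression.* Springer.
- Lecué, G. and Mitchell, C. (2012). Oracle inequalities for cross-validation type procedures. *Electron. J. Statist.* 6.
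- Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* 35.
- Leung, G. and Barron, A. R. (2006). Information theory and mixing least-squares regressions. *IEEE Trans. Inform. Theory* 52.
- Luo, Y. and Barber, R. F. (2024). The limits of assumption-free tests for algorithm performance. arXiv:2402.07388.
- Nemirovski, A. (2000). Topics in non-parametric statistics. *Lecture Notes in Math.* 1738. Springer.
- Neykov, M. (2023). On the minimax rate of the Gaussian sequence model under bounded convex constraints. *IEEE Trans. Inform. Theory* 69.
- Peng, J. (2026). Optimal rates for aggregation of affine estimators. arXiv:2609.07166.
- Shannon, C. E. (1957). Certain results in coding theory for noisy channels. *Information and Control* 1.
- Tsybakov, A. B. (2003). Optimal rates of aggregation. *Proc. COLT.*
- Verdú, S. and Han, T. S. (1994). A general formula for channel capacity. *IEEE Trans. Inform. Theory* 40.
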